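# Matching Bounds on the Excess Minimum Risk via an Overlap Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov chain $Y\to X\to Z$, the excess minimum risk is the increase in the Bayes risk for $Y$ when the observation $X$ is replaced by $Z$. Omanwar, Alajaji and Linder (2025) bounded it, for conditionally sub-Gaussian losses, by a Rényi divergence of order $\alpha\in(0,1)$. Under the same hypothesis, we prove a bound involving a new closed-form divergence. It never exceeds the Rényi bound of any order, its constant is sharp, and it can reduce a bound of order $\sqrt\epsilon$ to one of order $\epsilon\sqrt{\log(1/\epsilon)}$. We also prove a converse for every joint distribution: if $Z$ is appended to the target and the observation, which leaves the divergences unchanged, then some loss and its Bayes estimator attain our bound within a factor of $17$. Appending $Z$ is unnecessary for erasure degradations and for a generic class of deterministic ones. Both results extend, with factor $28$, to all Orlicz tail conditions of at least quadratic growth. No function of a single $f$-divergence is optimal in this sense for sub-Gaussian losses.

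## 1 Introduction

Degrading an observation can only increase the smallest expected loss with which a target can be estimated. This increase, denoted by $\Delta_l$ for a loss $l$, is the excess minimum risk. We ask which measure of dependence governs $\Delta_l$ when only the tails of the loss are known.

Györfi, Linder and Walk [2] bounded $\Delta_l$ by the loss of mutual information; see [3] for related results in Bayesian learning. Omanwar, Alajaji and Linder [1] used methods of Modak *et al.* [4] and Aminian *et al.* [5] to obtain bounds via the Rényi divergence, the $\alpha$-Jensen-Shannon divergence and Sibson's mutual information. Their Theorem 1 assumes that, for an optimal estimator $f$, the loss $l(y,f(X))$ is $\sigma^2(y)$-sub-Gaussian under $P_{X|Z}$ and $P_{X|Z,Y=y}$. It states that for $\alpha\in(0,1)$,

$$
\Delta_l\le\sqrt{\frac{2\,\mathbb E[\sigma^2(Y)]}{\alpha}\,\mathbb E\big[D_\alpha(P_{X|Y,Z}\|P_{X|Z})\big]}.\tag{1}
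$$

Such results rest on inequalities for the difference of two means. Agrawal and Horel [6] characterized the best inequality in terms of a prescribed $f$-divergence, and Nishiyama [7] treated the Hellinger distance under variance constraints. Jiao, Han and Weissman [8] used Orlicz norms under a single reference measure; see also [9]. In robust statistics, passing through the overlap of two sub-Gaussian laws at total variation distance $\delta$ shows that their means differ by $O(\delta\sqrt{\log(1/\delta)})$ [10, 11]. For uniformly bounded losses, the worst excess risk is described by Le Cam's deficiency [12], and optimal bounded scoring rules are studied in [13].

In this work we strengthen (1) and show that the result cannot be improved further, beyond a universal constant, by any bound of the same type. Theorem 1 gives the upper bound in terms of an explicit *overlap divergence*. Its proof refines the overlap argument of [10, 11] by applying a sharp estimate of Kearns–Saul type [14, 15] to every level set of the likelihood ratio. Theorem 2 replaces sub-Gaussianity by weaker tail conditions, down to finite variance.

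Theorem 3 is the converse, and we know of no earlier result of this kind for these loss classes. It does not follow from sharpness of an inequality between means, because an extremal function for such an inequality need not be the loss of an *optimal* estimator. We construct a suitable loss for each joint distribution and show that enforcing optimality changes its tail parameter by only a constant factor in mean square. For a general noisy $Z$, this loss is allowed to depend on $Z$.

Section 2 fixes the setting and defines the divergences. Section 3 proves the upper and lower bounds. Section 4 compares them with those of [1, 2] in three examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

Let $Y\to X\to Z$ take values in standard Borel spaces $\mathcal Y,\mathcal X,\mathcal Z$. A loss is a measurable function $l:\mathcal Y\times\mathcal A\to[0,\infty)$, where the action space $\mathcal A$ is also standard Borel. In [1], $\mathcal A=\mathbb R^p$. This makes no difference, since any such $\mathcal A$ can be coded in $\mathbb R^p$. Put

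$$
L_l^*(Y|X)=\inf_f\mathbb E[l(Y,f(X))],\qquad \Delta_l=L_l^*(Y|Z)-L_l^*(Y|X).
$$

We assume $L_l^*(Y|X)<\infty$ and call $f$ *optimal* if it attains the infimum. We write

$$
P_{y,z}=P_{X|Y=y,Z=z},\qquad Q_z=P_{X|Z=z}.
$$

Logarithms are natural, and $\asymp$ denotes equality up to constant factors. In upper bounds, $0\cdot\infty$ is read as $\infty$.

### 2.2 Definitions

Let $P,Q$ be probability measures with densities $p,q$ with respect to a common measure. Their total variation distance is $\delta=\int(p-q)_+$. Define

$$
\rho_+=(1-q/p)\,1\{p>q\},\qquad \rho_-=(1-p/q)\,1\{q>p\},
$$

and for $s\in[0,1]$ let $A(s)=P(\rho_+\ge s)$ and $B(s)=Q(\rho_-\ge s)$. Then

$$
\int_0^1A=\mathbb E_P\rho_+=\delta=\mathbb E_Q\rho_-=\int_0^1B.\tag{2}
$$

**Definition 1.** For $\alpha\in(0,1)$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. We set

$$
\mathsf R(P,Q)=\inf_{0<\alpha<1}\sqrt{2D_\alpha(P\|Q)/\alpha}.
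$$

**Definition 2.** Let

$$
J(t)=t(1-t)\sqrt{\frac{2\log((1-t)/t)}{1-2t}},
$$

extended continuously by $J(0)=J(1)=0$ and $J(1/2)=1/2$. The *overlap divergence* is

$$
\mathsf T(P,Q)=\frac1{1-\delta}\int_0^1\big[J(A(s))+J(B(s))\big]\,ds,
$$

with $\mathsf T=\infty$ if $\delta=1$.

**Definition 3.** Throughout, $\Psi:[0,\infty)\to[0,\infty)$ is convex, $\Psi(0)=0$, and $\Psi(t)/t^2$ is positive and nondecreasing. Examples are $t^k$ for $k\ge2$, $\cosh t-1$ and $e^{t^2}-1$. Let $\Psi^*(u)=\sup_{t\ge0}(ut-\Psi(t))$ and $\|\xi\|_{\Psi,P}=\inf\{c>0:\mathbb E_P\Psi(|\xi|/c)\le1\}$. We set

$$
\mathsf T_\Psi(P,Q)=2\min\left\{\frac{\|\rho_+\|_{\Psi^*,P}+\|\rho_-\|_{\Psi^*,Q}}{1-\delta},\ \Psi^{-1}\Big(\frac1{1-\delta}\Big)\right\},
$$

with $\mathsf T_\Psi=\infty$ if $\delta=1$.

Inside an expectation over $(Y,Z)$, the symbols $\delta,\mathsf R,\mathsf T,\mathsf T_\Psi$ refer to the pair $(P_{Y,Z},Q_Z)$.

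**Definition 4.** An integrable function $h$ has *sub-Gaussian scale* $\sigma$ under $P$ if $\log\mathbb E_Pe^{\lambda(h-\mathbb E_Ph)}\le\sigma^2\lambda^2/2$ for all $\lambda\in\mathbb R$. It has *$\Psi$-scale* $\sigma$ if $\|h-\mathbb E_Ph\|_{\Psi,P}\le\sigma$.

Both scales are homogeneous and unaffected by additive constants. If $h_1,h_2$ have scales $\sigma_1,\sigma_2$, then $h_1+h_2$ has scale $\sigma_1+\sigma_2$.

**Definition 5.** A triple $(l,f,\sigma)$ is *admissible* if $f$ is optimal and, for almost every $(y,z)$, the function $x\mapsto l(y,f(x))$ has sub-Gaussian scale $\sigma(y,z)$ under both $P_{y,z}$ and $Q_z$. The *optimal coefficient* $C^*$ of the chain is the least $C\in[0,\infty]$ such that

$$
\Delta_l\le C\sqrt{\mathbb E[\sigma^2(Y,Z)]}
$$

for all admissible triples. Using $\Psi$-scales instead defines *$\Psi$-admissible* triples and $C_\Psi^*$.

The hypothesis of (1) gives an admissible triple in which $\sigma$ depends only on $y$.

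## 3 Bounding Excess Minimum Risk

### 3.1 Overlap Divergence Based Upper Bound

If $h$ has sub-Gaussian scale $\sigma$ under $P$, the Donsker–Varadhan formula gives the standard inequality

$$
|\mathbb E_\mu h-\mathbb E_Ph|\le\sigma\sqrt{2D_{\rm KL}(\mu\|P)}\tag{3}
$$

whenever the divergence is finite. We first record the properties of $J$. Part (a) restates the sharpness of the Kearns–Saul inequality and is essentially the estimate used in [15].

**Lemma 1.**

(a) If $h$ has sub-Gaussian scale $\sigma$ under $P$, then $|\mathrm{Cov}_P(h,1_E)|\le\sigma J(P(E))$ for every event $E$.

(b) $J$ is concave, $J(t)=J(1-t)$, and $J(t)\le t\sqrt{2\log(1/t)}$. Consequently, for $\delta<1$,

$$
\mathsf T(P,Q)\le\frac{2J(\delta)}{1-\delta}\le\sqrt{8\log\frac1{1-\delta}}.\tag{4}
$$

**Proof.** (a) Let $t=P(E)$. The cases $t=0,1$ are trivial. The case $t=1/2$ follows from Cauchy–Schwarz and $\mathrm{Var}_P(h)\le\sigma^2$. Otherwise take $\mu=(1-t)P(\cdot|E)+tP(\cdot|E^c)$. Then

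$$
\mathbb E_\mu h-\mathbb E_Ph=\frac{1-2t}{t(1-t)}\mathrm{Cov}_P(h,1_E),\qquad D_{\rm KL}(\mu\|P)=(1-2t)\log\frac{1-t}t,
$$

and (3) gives the claim.

(b) Symmetry is clear. We have

$$
J(t)^2=2t(1-t)\int_0^1\Big(\frac ut+\frac{1-u}{1-t}\Big)^{-1}du.
$$

Weighted harmonic means are concave. Thus $J$ is the geometric mean of two nonnegative concave functions, and is concave. Next, $\gamma(t)=t\log(1/t)/(1-t)$ is increasing on $(0,1)$, so

$$
2t^2\log\frac1t-J(t)^2=2t^3(1-t)\,\frac{\gamma(1-t)-\gamma(t)}{1-2t}\ge0.
$$

The first inequality in (4) follows from Jensen's inequality and (2). The second follows by applying the last estimate to $J(1-\delta)$. ∎

**Lemma 2.** If $h$ has sub-Gaussian scale $\sigma$ under both $P$ and $Q$, then

$$
|\mathbb E_Ph-\mathbb E_Qh|\le\sigma\min\{\mathsf T(P,Q),\mathsf R(P,Q)\}.
$$

**Proof.** We may assume $\delta<1$. By (2),

$$
\mathrm{Cov}_P(h,\rho_+)=\int h(p-q)_+-\delta\,\mathbb E_Ph,\qquad \mathrm{Cov}_Q(h,\rho_-)=\int h(q-p)_+-\delta\,\mathbb E_Qh.
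$$

Subtraction gives

$$
(1-\delta)(\mathbb E_Ph-\mathbb E_Qh)=\mathrm{Cov}_P(h,\rho_+)-\mathrm{Cov}_Q(h,\rho_-).\tag{5}
$$

Write $\rho_\pm=\int_0^11\{\rho_\pm\ge s\}\,ds$ and apply Lemma 1(a) for each $s$. This yields the bound $\sigma\mathsf T$.

The bound $\sigma\mathsf R$ is known [1, 4], and we include a short proof. The law $\mu$ with density proportional to $p^\alpha q^{1-\alpha}$ satisfies

$$
\alpha D_{\rm KL}(\mu\|P)+(1-\alpha)D_{\rm KL}(\mu\|Q)=(1-\alpha)D_\alpha(P\|Q).
$$

By (3) and Cauchy–Schwarz,

$$
|\mathbb E_Ph-\mathbb E_Qh|\le\sigma\sqrt{2D_{\rm KL}(\mu\|P)}+\sigma\sqrt{2D_{\rm KL}(\mu\|Q)}\le\sigma\sqrt{2D_\alpha(P\|Q)/\alpha}.\qquad∎
$$

We pass to the excess minimum risk by the resampling argument of [1, 2].

**Theorem 1.** Every admissible triple satisfies

$$
\Delta_l\le\mathbb E\big[\sigma(Y,Z)\min\{\mathsf T,\mathsf R\}\big]\le\sqrt{\mathbb E[\sigma^2(Y,Z)]\;\mathbb E\big[\min\{\mathsf T,\mathsf R\}^2\big]}.\tag{6}
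$$

**Proof.** Choose a measurable $\chi$ such that $\chi(z,U)$ has law $Q_z$ when $U$ is uniform on $[0,1]$. For each $u$, the map $z\mapsto f(\chi(z,u))$ is an estimator based on $Z$. Averaging over $u$ gives

$$
L_l^*(Y|Z)\le\mathbb E\int l(Y,f(x))\,Q_Z(dx).
$$

Since $f$ is optimal, $L_l^*(Y|X)=\mathbb E\int l(Y,f(x))\,P_{Y,Z}(dx)$. Subtract, and apply Lemma 2 to $h=l(y,f(\cdot))$ for each $(y,z)$. The second inequality is Cauchy–Schwarz. ∎

**Remark 1.** Since $\mathsf R^2\le2D_\alpha/\alpha$, Theorem 1 implies (1) for every $\alpha$. Letting $\alpha\to1$ shows that it is also at most the mutual information bound of [2]. Example 1 gives equality throughout (6), with $\min\{\mathsf T,\mathsf R\}=\mathsf T$, for every $\delta\in(0,1)$.

Combining (4) and (6) gives a simpler, weaker form.

**Corollary 1.** Every admissible triple satisfies $\Delta_l\le2\,\mathbb E[\sigma(Y,Z)J(\delta)/(1-\delta)]$, where the ratio is $\infty$ at $\delta=1$.

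### 3.2 Orlicz Norm Based Upper Bound

For heavier tails we combine (5) with Hölder's inequality in Orlicz spaces, which was used for a single reference measure in [8].

**Theorem 2.** Every $\Psi$-admissible triple satisfies

$$
\Delta_l\le\mathbb E[\sigma(Y,Z)\mathsf T_\Psi]\le\sqrt{\mathbb E[\sigma^2(Y,Z)]\;\mathbb E[\mathsf T_\Psi^2]}.
$$

**Proof.** Let $h$ have $\Psi$-scale $\sigma>0$ under $P$ and $Q$, with $\delta<1$. Young's inequality gives $|\mathrm{Cov}_P(h,\rho_+)|\le2\sigma\|\rho_+\|_{\Psi^*,P}$, and similarly under $Q$. By (5), this yields the first term of the minimum in Definition 3.

For the second term, let $\mu$ have density $\min\{p,q\}/(1-\delta)$. By Jensen's inequality,

$$
\Psi\Big(\frac{|\mathbb E_\mu h-\mathbb E_Ph|}\sigma\Big)\le\mathbb E_\mu\Psi\Big(\frac{|h-\mathbb E_Ph|}\sigma\Big)\le\frac1{1-\delta},
$$

and the same holds for $Q$. Hence $|\mathbb E_Ph-\mathbb E_Qh|\le\sigma\mathsf T_\Psi(P,Q)$. The case $\sigma=0$ follows by taking a limit. Conclude as in Theorem 1. ∎

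### 3.3 Matching Lower Bounds

The *augmented chain* is $(Y,Z)\to(X,Z)\to Z$. Its conditional laws are again $P_{y,z}$ and $Q_z$, with the constant coordinate $z$ attached. Thus all the divergences above are unchanged, while the loss may now depend on $z$.

We need three lemmas. The first is a form of the weighted Pinsker inequality of Bolley and Villani.

**Lemma 3.** For $a>0$ and $b\in\mathbb R$, a function $\xi$ has sub-Gaussian scale $\sqrt v$ under $P$ whenever

$$
v=a^2\big(1+\log\mathbb E_Pe^{(\xi-b)^2/a^2}\big)<\infty.
$$

**Proof.** Theorem 2.1(ii) of [16] states that, for measurable $\varphi\ge0$ and probability measures $\mu,P$,

$$
\int\varphi\,d|\mu-P|\le\sqrt{2\big(1+\log\mathbb E_Pe^{\varphi^2}\big)D_{\rm KL}(\mu\|P)}.
$$

Take $\varphi=|\xi-b|/a$ and $d\mu\propto e^{\lambda\xi}dP$. With $D=D_{\rm KL}(\mu\|P)$,

$$
\log\mathbb E_Pe^{\lambda(\xi-\mathbb E_P\xi)}=\lambda(\mathbb E_\mu\xi-\mathbb E_P\xi)-D\le|\lambda|\sqrt{2vD}-D\le v\lambda^2/2.\qquad∎
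$$

We next construct losses from supporting lines of convex functions. This principle underlies proper scoring rules [17] and variational formulas for $f$-divergences [18].

A *profile* bounded by $n$ is a pair of nondecreasing functions $k_\pm:[0,1]\to[0,n]$ with $k_\pm(0)=0$. Put

$$
K_\pm(s)=\int_0^sk_\pm,\qquad \tilde k_\pm(s)=K_\pm(s)+(1-s)k_\pm(s),
$$

so that $0\le\tilde k_\pm\le k_\pm$. Given a pair $(P,Q)$, define

$$
g=\tilde k_+(\rho_+)-k_-(\rho_-),\qquad \pi=k_+(\rho_+)-\tilde k_-(\rho_-),\qquad \kappa=k_+(\rho_+)+k_-(\rho_-).
$$

Then $g\le\pi$ and $|g|,|\pi|\le\kappa\le n$. The *value* of the profile is

$$
V=\mathbb E_PK_+(\rho_+)+\mathbb E_QK_-(\rho_-)=\int_0^1(k_+A+k_-B)\,ds.
$$

To apply this to the chain, let $\mathbb P$ be the law of $(Y,X,Z)$, let $\mathbb Q=P_ZP_{Y|Z}P_{X|Z}$, and let $\mathbb M=(\mathbb P+\mathbb Q)/2$. Fix measurable versions $p=d\mathbb P/d\mathbb M$ and $q=d\mathbb Q/d\mathbb M$. These three laws have the same $(Y,Z)$-marginal. Hence, for almost every $(y,z)$, the functions $p(y,\cdot,z)$ and $q(y,\cdot,z)$ are densities of $P_{y,z}$ and $Q_z$ with respect to their average. A measurable choice of profile for each $(y,z)$ now makes $g,\pi,\kappa$ functions of $(y,x,z)$, and $V$ a function of $(y,z)$.

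**Lemma 4.** Fix such profiles, bounded by $n$, and a bounded measurable weight $w(y,z)\ge0$. For actions $a\in\mathcal X$, define

$$
c(a,z)=\int w(y,z)\,\pi(y,a,z)\,P_{Y|Z=z}(dy),
$$

$$
l((y,z),a)=2n\|w\|_\infty-w(y,z)\,g(y,a,z)+c(a,z).\tag{7}
$$

Then $l$ is a bounded nonnegative loss for the augmented chain, $f(x,z)=x$ is optimal, and $\Delta_l\ge\mathbb E[wV]$.

**Proof.** Boundedness and nonnegativity follow from $|g|,|\pi|\le n$. Fix $(y,z)$ and omit it from the notation. We claim that for all $x,a\in\mathcal X$,

$$
p(x)g(a)-q(x)\pi(a)\le p(x)K_+(\rho_+(x))+q(x)K_-(\rho_-(x)),\tag{8}
$$

with equality when $a=x$.

Suppose $s=\rho_+(a)>0$. The left side is then $p(x)\tilde k_+(s)-q(x)k_+(s)$, which is nonpositive if $p(x)\le q(x)$. If $p(x)>q(x)$, put $s'=\rho_+(x)$. The left side equals

$$
p(x)\big[K_+(s)+(s'-s)k_+(s)\big]\le p(x)K_+(s'),
$$

because $k_+$ is nondecreasing. Equality holds when $s'=s$. The case $\rho_-(a)>0$ is symmetric. If $\rho_+(a)=\rho_-(a)=0$, the left side is zero, and so is the right side when $a=x$. This proves (8).

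For any estimator $a=a(x,z)$, the definition of $c$ gives

$$
2n\|w\|_\infty-\mathbb E\big[l((Y,Z),a(X,Z))\big]=\int w\,\big[p\,g(y,a,z)-q\,\pi(y,a,z)\big]\,d\mathbb M.
$$

By (8), this is at most $\mathbb E[wV]$, with equality for $a(x,z)=x$. If $a$ depends only on $z$, it equals $\mathbb E[w(Y,Z)\,(g-\pi)(Y,a(Z),Z)]$, which is nonpositive. Hence $\Delta_l\ge\mathbb E[wV]$. ∎

It remains to choose profiles with large value and light tails. Let $\Psi_0(t)=(e^{2t^2/3}-1)/2$.

**Lemma 5.** Let either $(\Psi,\mathsf D)=(\Psi_0,\mathsf T)$, or let $\Psi$ be as in Definition 3 and $\mathsf D=\mathsf T_\Psi$. For every $(P,Q)$ and $n\ge1$, there is a profile bounded by $n$, with value $V_n$, such that

1. $\mathbb E_Q\Psi(\kappa)\le2$;
2. $\mathbb E_P\Psi(|g-b|)\le2$ for some constant $b$;
3. $V_n$ is nondecreasing in $n$ and $\lim_nV_n\ge\mathsf D(P,Q)/4$.

**Proof.** If $\delta=0$, take $k_\pm=0$. Otherwise let $\delta_0=3/5$ when $\mathsf D=\mathsf T$, and $\delta_0=1/2$ when $\mathsf D=\mathsf T_\Psi$.

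*Case $\delta>\delta_0$.* Let $b=\min\{n,\Psi^{-1}(1/(1-\delta))\}$, with $b=n$ if $\delta=1$. Take $k_+=b$ on $(0,1]$ and $k_-=0$. Then $g=\kappa=b\,1\{p>q\}$ and $V_n=\delta b$. Since $Q(p>q)+P(p\le q)=1-\delta$, properties 1 and 2 hold. Moreover,

$$
\lim_nV_n=\delta\,\Psi^{-1}\Big(\frac1{1-\delta}\Big).
$$

For $\mathsf D=\mathsf T_\Psi$, this is at least $\delta\mathsf T_\Psi/2\ge\mathsf T_\Psi/4$. For $\mathsf D=\mathsf T$, the estimate $\Psi_0^{-1}(u)\ge\sqrt{\tfrac32\log u}$ and (4) show that it is at least $\frac35\cdot\frac{\sqrt3}4\mathsf T\ge\mathsf T/4$.

*Case $0<\delta\le\delta_0$.* We will arrange that

$$
\mathbb E_P\Psi(k_+(\rho_+))\le1,\qquad \mathbb E_Q\Psi(k_-(\rho_-))\le1.\tag{9}
$$

The first integrand vanishes unless $q<p$, and the second vanishes unless $p<q$. So (9) implies $\mathbb E\Psi(\kappa)\le2$ under both $P$ and $Q$. This gives properties 1 and 2 with $b=0$.

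For $\mathsf D=\mathsf T$, take

$$
k_+=\min\big\{n,\sqrt{\log(1/A)}\big\},\qquad k_-=\min\big\{n,\sqrt{\log(1/B)}\big\}.
$$

Since $P(A(\rho_+)\le u)\le u$ for $u\in[0,1]$, we have $\mathbb E_P[A(\rho_+)^{-2/3}]\le3$. The same holds for $B(\rho_-)$ under $Q$, which proves (9). By monotone convergence and Lemma 1(b),

$$
\lim_nV_n=\int_0^1\Big(A\sqrt{\log\tfrac1A}+B\sqrt{\log\tfrac1B}\Big)ds\ge\frac{1-\delta}{\sqrt2}\,\mathsf T\ge\frac{\mathsf T}4,
$$

where $t\sqrt{\log(1/t)}$ is zero at $t=0$.

For $\mathsf D=\mathsf T_\Psi$, let $\lambda_+=\|\rho_+\|_{\Psi^*,P}$ and $\lambda_-=\|\rho_-\|_{\Psi^*,Q}$. As $\Psi^*$ is finite and continuous and $\rho_\pm$ are bounded,

$$
\mathbb E_P\Psi^*(\rho_+/\lambda_+)=\mathbb E_Q\Psi^*(\rho_-/\lambda_-)=1.
$$

Let $\psi$ be the left derivative of $\Psi^*$, with $\psi(0)=0$, and take $k_\pm(s)=\min\{n,\psi(s/\lambda_\pm)\}$. Then

$$
\lim_nV_n=\lambda_++\lambda_-\ge(1-\delta)\mathsf T_\Psi/2\ge\mathsf T_\Psi/4.
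$$

To check (9), put $t=\psi(u)$. For $0<v<1$,

$$
ut-\Psi(t)=\Psi^*(u)\ge vut-\Psi(vt)\ge vut-v^2\Psi(t).
$$

Dividing by $1-v$ and letting $v\to1$ gives $ut\ge2\Psi(t)$. Thus $\Psi(\psi(u))\le\Psi^*(u)$, and (9) follows. ∎

We can now determine the optimal coefficient.

**Theorem 3.** For every Markov chain $Y\to X\to Z$ and every $\Psi$, the optimal coefficients of the augmented chain satisfy

$$
\frac1{17}\sqrt{\mathbb E[\mathsf T^2]}\le C^*\le\sqrt{\mathbb E[\mathsf T^2]},\qquad
\frac1{28}\sqrt{\mathbb E[\mathsf T_\Psi^2]}\le C_\Psi^*\le\sqrt{\mathbb E[\mathsf T_\Psi^2]}.\tag{10}
$$

Infinite values are allowed.

**Proof.** The upper bounds are Theorems 1 and 2. We prove the two lower bounds together. In the sub-Gaussian case, take

$$
\Psi=\Psi_0,\qquad\mathsf D=\mathsf T,\qquad\omega(u)=\tfrac32\big(1+\log(1+2u)\big).
$$

In the Orlicz case, take $\mathsf D=\mathsf T_\Psi$ and $\omega(u)=4u$. In both cases $\omega$ is concave and increasing. Under any law, for $u\ge1$ and any constant $b$,

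$$
\mathbb E\Psi(|\xi-b|)\le u\quad\Longrightarrow\quad\xi\text{ has scale }\sqrt{\omega(u)}.\tag{11}
$$

In the first case this is Lemma 3 with $a^2=3/2$. In the second, $\Psi(t/\sqrt u)\le\Psi(t)/u$ gives $\|\xi-b\|_\Psi\le\sqrt u$, and centering at most doubles the norm.

Fix $n$ and use the profiles of Lemma 5 for each pair $(P_{y,z},Q_z)$. Their explicit formulas are measurable in $(y,z)$. Apply Lemma 4 with $w=V_n\le2n$. The resulting loss satisfies

$$
\Delta_l\ge\mathbb E[V_n^2].\tag{12}
$$

We bound the scales of the two nonconstant terms of (7) at the optimal action $a=x$. By Lemma 5 and (11), $w(y,z)g(y,\cdot,z)$ has scale $w(y,z)\sqrt{\omega(2)}$ under both $P_{y,z}$ and $Q_z$.

For the term $c$, let $\bar w(z)=\mathbb E[w(Y,Z)|Z=z]$. If $\bar w(z)=0$, then $c(\cdot,z)=0$. Otherwise, Jensen's inequality and $|\pi|\le\kappa$ give

$$
\Psi\Big(\frac{|c(x,z)|}{\bar w(z)}\Big)\le\int\frac{w(y,z)}{\bar w(z)}\,\Psi(\kappa(y,x,z))\,P_{Y|Z=z}(dy).
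$$

By property 1 of Lemma 5, the left side has mean at most $2$ under $Q_z$. Denote its mean under $P_{y,z}$ by $m(y,z)$, and put $m=0$ where $\bar w=0$. Since $Q_z=\int P_{y,z}\,P_{Y|Z=z}(dy)$,

$$
\mathbb E[m(Y,Z)\mid Z]\le2.\tag{13}
$$

By (11), $c(\cdot,z)$ has scale $\bar w(z)\sqrt{\omega(2+m(y,z))}$ under both laws. The triple is therefore admissible, respectively $\Psi$-admissible, with

$$
\sigma=w\sqrt{\omega(2)}+\bar w\sqrt{\omega(2+m)}.
$$

Concavity of $\omega$ and (13) give $\mathbb E[\bar w^2\omega(2+m)]\le\omega(4)\mathbb E[\bar w^2]\le\omega(4)\mathbb E[w^2]$. Hence

$$
\sqrt{\mathbb E[\sigma^2]}\le\big(\sqrt{\omega(2)}+\sqrt{\omega(4)}\big)\sqrt{\mathbb E[V_n^2]}.
$$

Compare this with (12) and let $n\to\infty$. By monotone convergence and property 3 of Lemma 5, the optimal coefficient is at least

$$
\frac{\sqrt{\mathbb E[\mathsf D^2]}}{4\big(\sqrt{\omega(2)}+\sqrt{\omega(4)}\big)}.
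$$

The denominator is less than $4(1.98+2.20)<17$ in the sub-Gaussian case. It equals $4(\sqrt8+4)<28$ in the Orlicz case. ∎

**Remark 2.** In the augmented chain, $\sigma$ is a function of the target alone, as in (1). The hypothesis of [1] also covers target values incompatible with the conditioning value of $Z$. To meet it, let the action include a label $z'$, and charge the constant $\|l\|_\infty$ when $z'\ne z$. This changes neither minimum risk. On any remaining null set, take $\sigma=\|l\|_\infty$.

It follows that any coefficient that can replace $\sqrt{2\mathbb E[D_\alpha]/\alpha}$ in (1), and is unchanged by augmentation, is at least $\sqrt{\mathbb E[\mathsf T^2]}/17$ for **every** chain. This includes every coefficient built from $f$-divergences of the pairs $(P_{y,z},Q_z)$, even when optimized over the divergence.

**Remark 3.** For $\Psi(t)=t^2$, admissibility requires only conditional variances. The quantity $\mathbb E_P\rho_+^2+\mathbb E_Q\rho_-^2=\int(p-q)^2/\max\{p,q\}$ lies between one and four times $\int(\sqrt p-\sqrt q)^2$. Hence $\mathsf T_\Psi\asymp\sqrt{D_{1/2}}$ when $\delta\le1/2$. In this range, the Rényi bound of order $1/2$ has the optimal order for finite-variance losses, and so gains nothing in order from sub-Gaussian tails.

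Augmentation can be avoided in two natural settings. The second uses the side-payment idea of Crémer and McLean [19], and its condition holds generically when $|\mathcal Y|\ge|\mathcal X|$.

**Corollary 2.** The inequalities (10) hold for the original chain in either of the following cases.

(a) $Z$ is the output of an erasure channel with input $X$. This includes constant $Z$.

(b) The alphabets are finite, $Z=\tau(X)$, and the posteriors $P_{Y|X=x}$ are linearly independent.

**Proof.** (a) For constant $Z$, augmentation has no effect. For erasure probability $\epsilon$, use the loss for constant $Z$, with $\sigma=0$ when no erasure occurs. Then $\Delta_l$, $\mathbb E[\sigma^2]$, $\mathbb E[\mathsf T^2]$ and $\mathbb E[\mathsf T_\Psi^2]$ are all multiplied by $\epsilon$.

(b) Linear independence provides $b(y,z)$ with $\mathbb E[b(Y,z)|X=x]=1\{\tau(x)\ne z\}$. With $l$ from (7), put

$$
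l'(y,a)=l((y,\tau(a)),a)+\|l\|_\infty\,b(y,\tau(a)).
$$

Condition either on $X=x$ with $\tau(x)=z$, or on $Z=z$. Actions with $\tau(a)=z$ keep their conditional risk, and all others have risk at least $\|l\|_\infty$. Thus $a=x$ remains optimal and $\Delta_{l'}\ge\Delta_l$. Given $Z=z$, the difference $l'(y,X)-l((y,z),X)$ is constant, so the scales are unchanged. Adding a constant makes $l'$ nonnegative. ∎

The same divergence governs the hypothesis of the Jensen-Shannon bound [1, Theorem 2].

**Corollary 3.** Fix $\alpha\in(0,1)$. In Definition 5, require sub-Gaussianity only under $\alpha P_{y,z}+(1-\alpha)Q_z$. The optimal coefficient of the augmented chain then lies between $1/17$ and $c_\alpha$ times $\sqrt{\mathbb E[\min\{\mathsf T^2,1\}]}$, where $c_\alpha$ depends only on $\alpha$. The upper bound also holds for the original chain.

**Proof.** Let $h$ have scale $\sigma>0$ under $\mu=\alpha P+(1-\alpha)Q$, and put $\beta=\min\{\alpha,1-\alpha\}$. We have the standard estimate $\mathbb E_\mu e^{(h-\mathbb E_\mu h)^2/(4\sigma^2)}\le\sqrt2$, and $P,Q\le\mu/\beta$. By Lemma 3, $h$ has scale $2\sigma\sqrt{1+\log(\sqrt2/\beta)}$ under both $P$ and $Q$. Also,

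$$
\alpha(1-\alpha)(\mathbb E_Ph-\mathbb E_Qh)^2\le\mathrm{Var}_\mu(h)\le\sigma^2.
$$

Lemma 2 and the proof of Theorem 1 now give the upper bound.

For the lower bound, modify Lemma 5 by taking $k_+=1$ on $(0,1]$ when $\delta>3/5$. Then $\mathbb E\Psi_0(\kappa)\le2$ under both laws, and $\lim_nV_n\ge\min\{\mathsf T,1\}/4$. The moment bounds in the proof of Theorem 3 hold with $b=0$ under both laws, hence under their mixture. That proof therefore applies unchanged. ∎

The authors of [1] suggest looking for bounds based on other $f$-divergences. We show that no single one suffices. Consider the following *binary channel with state*: $Y$ is uniform on $\{\pm1\}$, the state $S\in[0,1/2]$ is independent of $Y$, and $W\in\{\pm1\}$ satisfies $\Pr(W=Y\mid Y,S)=(1+S)/2$. Let $X=(S,W)$ and let $Z$ be constant. The likelihood ratio $p/q$ is $1\pm S$.

**Corollary 4.** There is no convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, and no function $F$, such that $C^*\asymp F(\mathbb E[D_\varphi(P_{Y,Z}\|Q_Z)])$ uniformly over all chains. Here $D_\varphi(P\|Q)=\int q\,\varphi(p/q)$.

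**Proof.** Let $S=a\in(0,1/2]$ with probability $\eta\in(0,1]$, and $S=0$ otherwise. Put $\vartheta(t)=t\sqrt{\log(e/t)}$. Here $A=\eta(1+a)/2$ on $(0,a/(1+a)]$ and $B=\eta/2$ on $(0,a]$, and both vanish beyond these intervals. By Theorem 3, $C^*\asymp a\vartheta(\eta)$.

The divergence is $\eta u(a)$, where $u(a)=[\varphi(1+a)+\varphi(1-a)]/2\ge0$. Suppose $F(\eta u(a))\asymp a\vartheta(\eta)$. Varying $\eta$ shows that $u(a)>0$, and we may normalize $u(1/2)=1$. Taking $a=1/2$ gives $F\asymp\vartheta$ on $(0,1]$. Now put $t=u(a)$. Taking $\eta=1$ gives $a\asymp\vartheta(t)$, and taking $\eta=t$ then gives $\vartheta(t^2)\asymp\vartheta(t)^2$. This fails as $a\to0$, since $t\to0$. ∎

## 4 Numerical Results

We give three examples. The first shows equality in Theorem 1. The other two use the following estimate. If $p/q\le b$, with $b\ge1$, then for every $\alpha\in(0,1)$,

$$
\min\left\{\frac{2D_\alpha(P\|Q)}\alpha,\ \frac{2JS_\alpha(P\|Q)}{\alpha(1-\alpha)},\ 2D_{\rm KL}(P\|Q)\right\}\ge\frac{\chi^2(P\|Q)}{b^2}.\tag{14}
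$$

Here $JS_\alpha(P\|Q)=\alpha D_{\rm KL}(P\|\mu)+(1-\alpha)D_{\rm KL}(Q\|\mu)$ with $\mu=\alpha P+(1-\alpha)Q$. To see (14), first use $-\log x\ge1-x$ in $D_\alpha$. The three resulting $f$-divergences have generators with second derivatives $2r^{\alpha-2}$, $2/[r(\alpha r+1-\alpha)]$ and $2/r$. Each is at least $2/b^2$ on $(0,b]$.

**Example 1.** Fix $\delta\in(0,1)$ and work modulo $1$. Let $Y$ be uniform on $[0,1)$. Independently, let $W=0$ with probability $\delta$, and let $W$ be uniform on $(0,1-\delta]$ otherwise. Put $X=Y+W$ and let $Z$ be constant. With $b=J(\delta)/(\delta(1-\delta))$, define

$$
l(y,a)=\begin{cases}0,&a-y=0,\\ b,&a-y\in(0,1-\delta],\\ 2b,&a-y\in(1-\delta,1).\end{cases}
$$

Given $X=x$, the action $x$ has risk $b(1-\delta)$ and every other action has risk at least $b$. Every constant estimator has risk $b(1+\delta)$. Thus $\Delta_l=2J(\delta)/(1-\delta)$.

The Kearns–Saul inequality [14] says that a Bernoulli$(\delta)$ variable has sub-Gaussian scale $1/b$. Hence $\sigma=1$ is admissible. Since $A=B=\delta$ on $(0,1]$, we have $\mathsf T=\Delta_l$, so (6) holds with equality. The best order in (1) is $\alpha=1/2$, which gives $\sqrt{8\log(1/(1-\delta))}$. The mutual information is infinite.

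| $\delta$ | $0.5$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|---|
| Theorem 1, equal to $\Delta_l$ | $2$ | $0.469$ | $0.0612$ | $0.00744$ |
| Bound (1), best $\alpha$ | $2.355$ | $0.918$ | $0.284$ | $0.0895$ |

**Example 2.** Take the concatenated channels of [1, Example 1], with a uniform binary input and crossover probabilities $\epsilon_1,\epsilon_2<1/2$. Consider any admissible loss with constant $\sigma$. For Bernoulli laws with parameters $a>b$,

$$
\mathsf T=\frac{a-b}{1-a+b}\left(\frac{J(a)}a+\frac{J(b)}{1-b}\right).
$$

Let $\epsilon_1=0.15$ and $\epsilon_2=0.05$, so that $Q_z(X\ne z)=0.05$. The probability $P_{y,z}(X\ne z)$ is $0.0075/0.815$ when $y=z$ and $0.0425/0.185$ otherwise. These cases have probabilities $0.815$ and $0.185$, and give $\mathsf T\approx0.1046$ and $\mathsf T\approx0.3851$.

Theorem 1 therefore gives about $0.156\sigma$. The mutual information bound is about $0.335\sigma$, and (1) with $\alpha=1/2$ gives about $0.333\sigma$.

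As $\epsilon_2\to0$ with $\epsilon_1$ fixed, the likelihood ratio stays bounded and $\delta\asymp\chi^2\asymp\epsilon_2$. Corollary 1 gives $O(\sigma\epsilon_2\sqrt{\log(1/\epsilon_2)})$. By (14), the Rényi, Jensen-Shannon and mutual information coefficients are all at least a constant times $\sqrt{\epsilon_2}$, uniformly in $\alpha$.

**Example 3.** In the binary channel with state, let $S=1/2$ with probability $\eta=\epsilon/\log(1/\epsilon)$, and $S=\epsilon$ otherwise. For the $0$–$1$ loss, $\sigma=1/2$ is admissible, and as $\epsilon\to0$,

$$
\Delta_l=\delta=\mathbb E[S]/2=(1+o(1))\,\epsilon/2.
$$

The functions $A,B$ are at most $\eta$ on $(\epsilon,1/2]$ and vanish beyond $1/2$. Thus

$$
\mathsf T\le\frac{\epsilon+J(\eta)}{1-\delta}=(1+o(1))\,\epsilon,
$$

and Theorem 1 is asymptotically exact. Corollary 1, which uses only total variation, loses a factor of order $\sqrt{\log(1/\epsilon)}$.

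For the earlier bounds, note that $p/q\le3/2$ and $\chi^2\ge\eta/4$. By symmetry, Sibson's information equals the conditional Rényi divergence. The loss has variance $1/4-o(1)$ under all the relevant laws, so no scale below $1/2-o(1)$ is available. By (14), all three bounds of [1], at every $\alpha$, and the bound of [2] are at least

$$
\Big(\frac16-o(1)\Big)\sqrt{\frac{\epsilon}{\log(1/\epsilon)}}.
$$

## 5 Conclusion

The overlap divergence strengthens the Rényi bound of [1] under the same hypothesis, with a sharp constant and an improvement that can be unbounded. For every joint distribution, the resulting coefficient is within a factor of $17$ of the best coefficient that is unchanged by augmentation. The corresponding statement holds, with factor $28$, for every Orlicz class of at least quadratic growth.

We have not optimized these two factors. We have also not determined the optimal coefficient for a general noisy $Z$ when the loss cannot depend on $Z$. By Remark 2, an improvement there by more than a constant would have to use information beyond the divergences between $P_{y,z}$ and $Q_z$.
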